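# Exact Multipliers Without Qualification for Density and Current Constraints

Claude

*Autonomous unpublished manuscript*

Let $F(\rho,j)$ be the least energy of a mixed state of $N$ fermions in $\mathbb R^d$, $d\ge2$, with density $\rho$ and current $j$, the interaction being nonnegative and form-bounded. We prove that this convex function has an exact subgradient at every point of its domain, in the dual of a weighted energy space attached to that point. Under uniform local integrability conditions on $\nabla\log\rho$, $j/\rho$ and $\operatorname{curl}(j/\rho)$, the weight can be dropped. When $\log\rho$ is Lipschitzian, the domain is described exactly by a Hardy space condition. For every $N$ and zero interaction, we construct a $C^\infty$ pair with $\rho>0$ which admits no locally square integrable vector potential.

The existence of a Lagrange multiplier is an instance of the rule

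$$\partial(f_1+f_2)(z)=\partial f_1(z)+\partial f_2(z),\tag{0.1}$$

with $f_2$ the indicator function of the constraint. When no qualification condition such as that of [1] is available, one falls back on the limiting rules of [8], [18], [23]. In particular, Penot [18, Corollary 1.2] attaches to each point $z$ in the domain of a closed proper convex function $f$ on a Banach space a sequence such that

$$z_n^*\in\partial f(z_n),\qquad z_n\to z,\qquad f(z_n)\to f(z),\qquad\langle z_n^*,z_n-z\rangle\to0.\tag{0.2}$$

He suggests that integro-differential functionals should profit from this kind of calculus. For such functionals one wants to know whether the limit can be taken, so that a true Euler–Lagrange equation results.

We answer this question for the functional of Lieb [12], in the form with currents which goes back to Vignale and Rasolt [24] (see [11]). Here a multiplier consists of a scalar and a vector potential for which $(\rho,j)$ comes from a ground state. Its existence is the *representability problem* of density functional theory, and it is assumed in the Kohn–Sham method. Without currents, the problem was solved on lattices in [3] and on the circle, with distributional potentials, in [21]. In $\mathbb R^3$ the usual class $L^{3/2}+L^\infty$ is too small to contain all Kohn–Sham potentials [17]. With currents we know of no general existence theorem in dimension $d\ge2$. Even for the finiteness of $F$, the works [13], [22] give only sufficient conditions.

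Theorem 2.1 provides an exact multiplier at *every* point where $F$ is finite, with no positivity or regularity assumption. The multiplier is a quadratic form, bounded with respect to $-\Delta+V$ for an explicit weight $V$ depending on the point. Corollary 2.3 gives conditions under which it is bounded on $H^1$ itself. Theorem 2.6 shows that, for $\log\rho$ Lipschitzian and $\int\rho=N$, the value $F(\rho,j)$ is finite exactly when $\int|j|^2/\rho<\infty$ and $\operatorname{curl}j$ lies in the Hardy space $\mathcal H^1$.

Our potentials need not be functions, and "ground state" means a minimizer of the energy form, which we do not claim to be closed. Theorem 2.7 shows that the classical settings are in fact insufficient. For zero interaction and suitable $C^\infty$ data with $\rho>0$, no multiplier has a vector potential in $L^2_{loc}$, and none has a relative form bound less than one. The obstruction is an Aharonov–Bohm singularity carrying half a flux quantum.

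The proof of Theorem 2.1 starts on the minimal face of the domain, as in facial reduction [2]. An algebraic multiplier always exists there. The main point is that it is automatically continuous.

## 1. Preliminaries

Let $f:Z\to\mathbb R\cup\{\infty\}$ be a convex function on a vector space, finite at $z$. Let $Z_0$ be the subspace of those $y$ for which both $f(z\pm ty)$ are finite for some $t>0$. An *algebraic subgradient* of $f$ at $z$ is a linear form $z^*$ on $Z_0$ such that $f(z+y)\ge f(z)+\langle z^*,y\rangle$ for all $y\in Z_0$.

**Proposition 1.1.** *Algebraic subgradients exist. Any sequence $(z_n^*)$ as in* (0.2) *is pointwise bounded on $Z_0$, and its pointwise cluster points are algebraic subgradients.*

**Proof.** The directional derivative of $f$ at $z$ is finite and sublinear on $Z_0$, so the Hahn–Banach theorem gives the first assertion. By (0.2) there are $\varepsilon_n\to0$ such that $\langle z_n^*,y\rangle\le f(z+y)-f(z)+\varepsilon_n$ for all $y$. The other assertions follow. □

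We now define $F$. Functions take their values in separable complex Hilbert spaces, which may vary. Inner products are antilinear in the first variable. We use freely the description of Sobolev functions by absolute continuity on lines, and the fact that the gradient vanishes a.e. on the zero set. For $\varphi\in H^1(\mathbb R^d)$ we set

$$P(\varphi):=\big(|\varphi|^2,\ \operatorname{Im}\langle\varphi,\nabla\varphi\rangle\big)\in Z:=L^1(\mathbb R^d;\mathbb R\times\mathbb R^d).$$

Since $P(\varphi\oplus\psi)=P(\varphi)+P(\psi)$, these pairs form a convex cone $\mathcal C$. Elements of $Z$ are written $\nu=(\rho_\nu,j_\nu)$.

Fix $N\ge1$, a number $q\ge1$ of spin states, and an even measurable $w\ge0$ which is *form-bounded*, that is, $\int w|\varphi|^2\le C\|\varphi\|_{H^1}^2$. The choices $w=0$ and $w=1/|x|$ are allowed. For $\Theta\in H^1((\mathbb R^d\times\{1,\dots,q\})^n)$, let $P_i(\Theta)$ be the pair obtained by viewing $\Theta$ as a Hilbert space valued function of $x_i$. Put

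$$P(\Theta)=(\rho_\Theta,j_\Theta):=\sum_{i}P_i(\Theta),\qquad \mathcal E(\Theta):=\|\nabla\Theta\|^2+\sum_{i<k}\int w(x_i-x_k)|\Theta|^2 .$$

An *$n$-particle wave function* is an antisymmetric $\Theta$. Since vector values are allowed, normalized wave functions describe all mixed states of finite kinetic energy. The functional we study is

$$F(\nu):=\inf\{\mathcal E(\Theta):\ \Theta\text{ an $N$-particle wave function},\ \|\Theta\|=1,\ P(\Theta)=\nu\}.$$

We shall use Coleman's theorem ([5], [14, Chapter 3]): the one-body density matrices of mixed $N$-fermion states are exactly the operators $\gamma$ with $0\le\gamma\le1$ and $\operatorname{tr}\gamma=N$. The pair and the kinetic energy $\operatorname{tr}(-\Delta\gamma)$ of a state depend only on $\gamma$. The next lemma adapts known arguments ([7], [11], [12]).

**Lemma 1.2.** *The function $F$ is closed and convex on $Z$, and the infimum is attained when finite. Its domain is $\{\nu\in\mathcal C:\int\rho_\nu=N\}$, and*

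$$F(P(\varphi))\le C\|\varphi\|^2_{H^1}\quad\text{whenever }\|\varphi\|^2=N.\tag{1.1}$$

**Proof.** Convexity follows by taking direct sums, and clearly $\operatorname{dom}F\subset\mathcal C$.

Let $\|\varphi\|^2=N$ and $T(t):=N^{-1}\int_{\{x^1<t\}}|\varphi|^2$, where $x^1$ is the first coordinate. Then $\sup T'\le C\|\nabla\varphi\|$. Hence

$$\psi:=(2N+1)^{-1/2}\bigoplus_{|k|\le N}e^{2\pi ikT(x^1)}\varphi$$

satisfies $P(\psi)=P(\varphi)$ and $\|\nabla\psi\|\le C\|\nabla\varphi\|$. The functions $N^{-1/2}|\varphi|e^{2\pi ikT}$ are orthonormal. By Bessel's inequality, the operator defined by $\langle f,\gamma f\rangle=|\int\bar f\psi|^2$ satisfies $\gamma\le N/(2N+1)$. Its trace is $N$. Fixing a spin and using Coleman's theorem and the form bound on $w$, we get (1.1).

Now let $\Theta_n$ be normalized, with bounded energy and $P(\Theta_n)\to\nu$ in $Z$. The densities are tight and the kinetic energies are bounded, so a subsequence of the $N$-body density matrices $\Gamma_n$ converges in trace norm. We may replace $\Theta_n$ by the kernel of $\Gamma_n^{1/2}$, which describes the same state. These kernels converge in $L^2$, hence weakly in $H^1$. The limit has the pair $\nu$, and $\mathcal E$ is weakly lower semicontinuous. This proves closedness and attainment. □

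The following lemma lets us subtract inside $\mathcal C$ at a controlled cost.

**Lemma 1.3.** *Let $\varphi,\Phi\in H^1$ with $2|\varphi|\le|\Phi|$. Then there is $\psi\in H^1$ such that*

$$P(\varphi)+P(\psi)=2P(\Phi),\qquad\|\psi\|_{H^1}\le C(\|\varphi\|_{H^1}+\|\Phi\|_{H^1}),$$

*where $C$ is an absolute constant.*

**Proof.** Set

$$s:=|\Phi|,\qquad r:=(s^2-|\varphi|^2)^{1/2},\qquad\varphi_1:=\varphi\oplus r,\qquad\varphi_2:=s^{-2}\,\Phi\otimes\Phi\otimes\overline{\varphi_1},$$

with $\varphi_2=0$ where $s=0$. We have $r\in H^1$ and $|\nabla r|\le C(|\nabla\varphi|+|\nabla\Phi|)$, because $r\ge s\sqrt3/2$.

The map $(a,b)\mapsto2\,a\otimes a\otimes\bar b/(|a|^2+|b|^2)$ is Lipschitzian and $|\varphi_1|=s$. So $\varphi_2\in H^1$, with the same kind of gradient bound. Moreover $|\varphi_2|=s$, and the product rule gives $j_{\varphi_2}=2j_\Phi-j_{\varphi_1}$. Thus $P(\varphi_1)+P(\varphi_2)=2P(\Phi)$, and we take $\psi:=r\oplus\varphi_2$. □

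Our last tool constructs unit vector fields with a prescribed current. Let $\mathcal H^p$ be the real Hardy space, equal to $L^p$ for $1<p<\infty$. Let $\operatorname{curl}a:=(\partial_ka_l-\partial_la_k)_{k,l}$. Besides standard facts from [20], we use the following theorem ([6] for $p>1$, [10] for $p=1$). If $b\in L^1_{loc}$ and $\nabla b\in\mathcal H^p$, then there is $G\ge0$ with $\|G\|_p\le C\|\nabla b\|_{\mathcal H^p}$ such that, outside a null set,

$$|b(x)-b(y)|\le|x-y|\,(G(x)+G(y)).\tag{1.2}$$

Fix a smooth partition of unity $(\pi_i)$ made of lattice translates of one function, $\pi_i$ being supported in a ball $B_i$ of radius one. The first half of the next proof is a local variant of the decompositions into Jacobians of [4], [15].

**Proposition 1.4.** *Let $1\le p<\infty$ and $\alpha\in L^2_{loc}(\mathbb R^d;\mathbb R^d)$, with $\operatorname{curl}(\pi_i\alpha)\in\mathcal H^p$ for all $i$. Then there is $u\in H^1_{loc}$ such that*

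$$|u|=1,\qquad\operatorname{Im}\langle u,\nabla u\rangle=\alpha,\qquad|\nabla u|^2=|\alpha|^2+\sum_iG_i,$$

*where $G_i\ge0$ vanishes outside $3B_i$ and $\|G_i\|_p\le C(\|\operatorname{curl}(\pi_i\alpha)\|_{\mathcal H^p}+\|\pi_i\alpha\|_1)$.*

**Proof.** Fix $i$ and write $a:=\pi_i\alpha$, $B:=B_i$ and $t:=\|\operatorname{curl}a\|_{\mathcal H^p}+\|a\|_1$. We may assume $t>0$.

Let $\theta_0:=\Delta^{-1}\operatorname{div}a$ and $a_0:=a-\nabla\theta_0$. The entries of $\nabla a_0$ are sums of double Riesz transforms of entries of $\operatorname{curl}a$. So $a_0$ satisfies (1.2) with some $G_0$ such that $\|G_0\|_p\le Ct$. On $3B\setminus\frac32B$, the function $\theta_0$ and its first two derivatives are bounded by $Ct$. Averaging (1.2) over $y$ in this shell gives $\|a_0\|_{L^p(3B)}\le Ct$.

Take $\chi\in C_c^\infty(2B)$ equal to $1$ on $\frac32B$, and set

$$b:=a-\nabla(\chi\theta_0)=\chi a_0-\theta_0\nabla\chi .$$

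Then $b$ satisfies (1.2) with $G:=C(G_0+|a_0|+t)1_{3B}$. After enlarging $G$ inside $3B$, we may suppose that $G$ is lower semicontinuous, that (1.2) holds everywhere, and still $\|G\|_p\le Ct$.

For $k\ge0$ let $O_k:=\{G>2^kt\}$. Let $b_k$ be a $C2^kt$-Lipschitzian extension of the restriction of $b$ to the complement of $O_k$. Put $O_{-1}:=3B$ and $b_{-1}:=0$. For $k\ge-1$, the difference $d_k:=b_{k+1}-b_k$ is $C2^kt$-Lipschitzian and vanishes outside $O_k$. We have $b=\sum_kd_k$ a.e.

Let $(\pi_Q)$ be a Whitney partition of unity of $O_k$, the cube $Q$ having center $c_Q$. Let $\chi_Q$ be cutoffs at the scale of $Q$, equal to $1$ on $\operatorname{supp}\pi_Q$, supported in $O_k$ and of bounded overlap. For each coordinate $l$ set

$$f_{k,Q,l}:=(2^kt)^{-1/2}\pi_Q\,d_k^{\,l},\qquad g_{k,Q,l}:=(2^kt)^{1/2}(x^l-c_Q^l)\chi_Q .$$

Then $\sum f\nabla g=b$. Since $|d_k|\le C2^kt\operatorname{diam}Q$ on $\operatorname{supp}\pi_Q$, we also have

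$$\sum(f^2+g^2+|\nabla f|^2+|\nabla g|^2)\le C\sum_k2^kt\,1_{O_k}\le C(t+G)1_{3B}.$$

Let $\zeta_i$ be the $\ell^2$-valued function with components $(f+\mathrm ig)/\sqrt2$, and let $\theta_i:=\chi\theta_0+\frac12\sum fg\in W^{1,1}$. Then $a=\nabla\theta_i+\operatorname{Im}\langle\zeta_i,\nabla\zeta_i\rangle$, and $G_i:=|\nabla\zeta_i|^2$ obeys the stated bound.

Finally put $\zeta:=\bigoplus_i\zeta_i$ and $\theta:=\sum_i\theta_i$, and form the coherent state

$$u:=e^{\mathrm i\theta-|\zeta|^2/2}\bigoplus_{n\ge0}\frac{\zeta^{\otimes n}}{\sqrt{n!}} .$$

Then $|u|=1$. Differentiation along almost every line gives

$$\langle u,\nabla u\rangle=\mathrm i\big(\nabla\theta+\operatorname{Im}\langle\zeta,\nabla\zeta\rangle\big)=\mathrm i\alpha,\qquad|\nabla u|^2=|\alpha|^2+|\nabla\zeta|^2 .\qquad □$$

## 2. The main results

Let $\mu=(\rho,j)\in\operatorname{dom}F$ and $\sigma:=\sqrt\rho$. Choose any $\Phi\in H^1$ with $P(\Phi)=\mu$, and set

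$$V:=1+|\nabla\Phi|^2/\rho\ \text{ on }\{\rho>0\},\qquad V:=\infty\ \text{ elsewhere},$$

with the convention $0\cdot\infty=0$. Thus $\int V\rho<\infty$ and $|\nabla\sigma|\le|\nabla\Phi|\le\sigma\sqrt V$. Let $H_V$ consist of the $\varphi\in H^1$ for which

$$\|\varphi\|_V^2:=\int|\nabla\varphi|^2+V|\varphi|^2<\infty .$$

Let $X_V$ be the space of differences $P(\varphi)-P(\psi)$ with $\varphi,\psi\in H_V$, normed by the infimum of $\|\varphi\|_V^2+\|\psi\|_V^2$ over such representations. It embeds continuously in $Z$, and countable direct sums show that it is complete. We write $X$ for the same space built on $H^1$. It coincides with $X_V$ when $V$ is form-bounded.

Elements $\ell\in X_V^*$ are generalized potentials. Indeed, suppose that $V$ is locally integrable in an open set $\Omega$. For real $\xi$ we have $P(\xi e^{\pm ix^l})=(\xi^2,\pm\xi^2e_l)$, and every real test function is a difference of two squares of test functions. So $X_V$ contains the test pairs supported in $\Omega$, and on them

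$$\ell(\nu)=\langle v,\rho_\nu\rangle+2\langle A,j_\nu\rangle\tag{2.1}$$

for real distributions $v$ and $A$. The expression $\|\nabla\varphi\|^2+\ell(P(\varphi))$ is then the form of

$$h=-\Delta-i(A\cdot\nabla+\nabla\cdot A)+v .$$

As usual in this theory, the diamagnetic term is absorbed in $v$. An element of $X^*$ is determined by $(v,A)$. The pairs of distributions whose form is bounded on $H^1$ are described in [16].

**Theorem 2.1.** *Let $\mu\in\operatorname{dom}F$ be arbitrary, and let $V$ be as above. Every algebraic subgradient of $F$ at $\mu$ extends to a continuous subgradient of $F|_{X_V}$ at $\mu$. In particular, there exists $\ell\in X_V^*$ such that*

$$F(\nu)+\ell(\nu)\ge F(\mu)+\ell(\mu)\qquad\text{for all }\nu\in X_V .$$

*Every wave function realizing $F(\mu)$ minimizes $\mathcal E(\Theta)+\ell(P(\Theta))$ among the normalized $N$-particle wave functions with $\int V\rho_\Theta<\infty$.*

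**Proof.** Call a function of one or several particles *dominated* if its density is at most a constant times $\rho$. Let $Y$ be the span of the pairs $P(\varphi)$ with $\varphi\in H^1$ dominated, and let $Y_0:=\{\nu\in Y:\int\rho_\nu=0\}$.

For dominated $\varphi$, Lemma 1.3 shows that $\mu-tP(\varphi)\in\mathcal C$ for small $t>0$. By Lemma 1.2 we get $Y_0\subset Z_0$. Conversely, if $\mu\pm t\nu\in\operatorname{dom}F$, both densities are at most $2\rho$. Hence $Y_0=Z_0$.

Let $-\ell$ be an algebraic subgradient, and extend $\ell$ to $Y=Y_0\oplus\mathbb R\mu$ by $\ell(\mu)=0$. For a dominated function $\Theta$ of $n$ particles, antisymmetric or not, put

$$Q_n(\Theta):=\mathcal E(\Theta)+\ell(P(\Theta))-F(\mu)\|\Theta\|^2 .$$

Then $Q_N\ge0$ on dominated wave functions, and $Q_N(\Psi)=0$ for a wave function $\Psi$ realizing $F(\mu)$.

*Step 1: a lower bound.* If $\varphi$ is dominated and $\|\varphi\|^2=N$, then $\ell(P(\varphi))\ge F(\mu)-F(P(\varphi))$. By (1.1) and homogeneity,

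$$\ell(P(\varphi))\ge-C\|\varphi\|_{H^1}^2\quad\text{for all dominated }\varphi.\tag{2.2}$$

*Step 2: adding a particle.* We claim that

$$Q_{N-1}(\Theta)\ge-C\|\Theta\|^2\tag{2.3}$$

for all dominated $(N-1)$-particle wave functions. This is trivial for $N=1$.

For $N\ge2$, choose balls $D_1,\dots,D_N$ of positive $\rho$-mass whose doubles are disjoint. Choose smooth $\chi_a$, equal to $0$ on $D_a$ and to $1$ outside $2D_a$, and put $\tilde J_a:=\prod_{i=1}^{N-1}\chi_a(x_i)$. Any $N-1$ points miss some $2D_a$, so $\sum_a\tilde J_a^2\ge1$. The functions $J_a:=\tilde J_a(\sum_b\tilde J_b^2)^{-1/2}$ are symmetric, have bounded gradients, and satisfy $\sum J_a^2=1$. For real $J$, the pair $P(J\Theta)$ depends linearly on $J^2$. Therefore

$$\sum_aQ_{N-1}(J_a\Theta)=Q_{N-1}(\Theta)+\sum_a\|\Theta\nabla J_a\|^2 .$$

Fix normalized orbitals $\varphi_a=\sigma\xi_a$, with $\xi_a\in C_c^\infty(D_a)$ and a fixed spin. The $N$ terms of the antisymmetric product $\varphi_a\wedge J_a\Theta$ have disjoint supports. So this product has norm $\|J_a\Theta\|$ and pair $P(J_a\Theta)+\|J_a\Theta\|^2P(\varphi_a)$. Since $w$ is form-bounded,

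$$0\le Q_N(\varphi_a\wedge J_a\Theta)\le Q_{N-1}(J_a\Theta)+C\|J_a\Theta\|^2 .$$

Summing over $a$ gives (2.3).

*Step 3: removing a particle.* Let $\eta\in H^1_{loc}\cap L^\infty$ be real, with $\int\rho|\nabla\eta|^2<\infty$. We prove the following analogue of the Schrödinger inequality of [9]:

$$\ell(\eta^2\mu)\le\int\rho|\nabla\eta|^2+C\int\rho\,\eta^2.\tag{2.4}$$

Write $\eta_k:=\eta(x_k)$ and $S:=\sum_k\eta_k^2$. The function $t\mapsto Q_N((1+tS)\Psi)$ is a nonnegative polynomial vanishing at $0$. We have

$$\operatorname{Re}\langle\nabla(\eta_k^2\Psi),\nabla\Psi\rangle=\|\nabla(\eta_k\Psi)\|^2-\|\Psi\nabla\eta_k\|^2 ,$$

so the vanishing of the linear term reads

$$N\,Q_N(\eta_1\Psi)=\int\rho|\nabla\eta|^2 .$$

Regard $\eta_1\Psi$ as a wave function $\Theta$ of the last $N-1$ particles, the first variable being absorbed in the space of values. Dropping the kinetic energy and the interactions of the first particle, which are nonnegative, we get

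$$Q_N(\eta_1\Psi)\ge N^{-1}\ell(\eta^2\mu)+Q_{N-1}(\Theta).$$

As $N\|\Theta\|^2=\int\rho\eta^2$, inequality (2.4) follows from (2.3).

*Step 4: an upper bound.* Let $\varphi\in H^1$ with $2|\varphi|\le M\sigma$. For $\delta>0$ put

$$\eta:=\frac{2|\varphi|+M\delta}{\sigma+\delta},\qquad s:=\sigma\eta=2|\varphi|+\frac{\delta\,(M\sigma-2|\varphi|)}{\sigma+\delta}.$$

The function $\eta$ is admissible in (2.4), and $s\ge2|\varphi|$. By dominated convergence, $s\to2|\varphi|$ in $H_V$ as $\delta\to0$. Also

$$\sigma|\nabla\eta|\le|\nabla s|+s\sqrt V,\qquad|\nabla(\eta\Phi)|\le|\nabla s|+2s\sqrt V .$$

Lemma 1.3, applied to $\varphi$ and $\eta\Phi$, gives $\psi$ with $P(\varphi)+P(\psi)=2\eta^2\mu$. In particular $\psi$ is dominated. By (2.2) and (2.4),

$$\ell(P(\varphi))=2\ell(\eta^2\mu)-\ell(P(\psi))\le C(\|s\|_V^2+\|\varphi\|_{H^1}^2),$$

with $C$ independent of $M$ and $\delta$. Letting $\delta\to0$ and recalling (2.2), we obtain

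$$|\ell(P(\varphi))|\le C\|\varphi\|_V^2\quad\text{for all dominated }\varphi.\tag{2.5}$$

*Step 5: extension.* For $\varphi\in H_V$ let $\varphi_k:=\min(1,k\sigma/|\varphi|)\,\varphi$. This function is dominated and differs from $\varphi$ only on $\{|\varphi|>k\sigma\}$. On that set

$$|\nabla\varphi_k|\le|\nabla\varphi|+k|\nabla\sigma|\le|\nabla\varphi|+\sqrt V|\varphi| .$$

These sets decrease to a null set, so $\varphi_k\to\varphi$ in $H_V$.

By (2.5), the real quadratic form $\ell\circ P$ extends continuously to $H_V$. Its value at $\varphi$ depends only on $P(\varphi)$, because $P(\varphi_k)$ does. It is additive under direct sums. It therefore defines an element of $X_V^*$ extending $\ell$.

We have just seen that dominated functions are a core for the closed form $\|\cdot\|_V^2$. Hence finite sums of their tensor products are a core for the $N$-fold tensor sum of this form. After antisymmetrization, dominated wave functions are dense, for the norm $(\|\nabla\Theta\|^2+\int V\rho_\Theta)^{1/2}$, among all wave functions for which this norm is finite. The form $Q_N$ is continuous for this norm. So $Q_N\ge0$ on all of them, which proves the theorem. □

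**Corollary 2.2.** *a) Every sequence satisfying* (0.2) *for $F$ on $Z$ at a point $\mu\in\operatorname{dom}F$ has pointwise cluster points on $Y_0$. Each of them extends to an exact subgradient in $X_V^*$.*

*b) The pair of any state of finite kinetic energy is, in the sense of Theorem* 2.1, *the pair of a mixed ground state of noninteracting particles.*

**Proof.** For a), use Proposition 1.1. For b), note that $\operatorname{dom}F$ does not depend on $w$. □

Let us now give conditions on $(\rho,j)$ alone under which the weight disappears. We write $f\in L^p_u$ when the $L^p$ norms of $f$ on unit balls are bounded.

**Corollary 2.3.** *Let $1<p<\infty$ with $p\ge d/2$. Let $\rho>0$ a.e., with $\sqrt\rho\in H^1$ and $\int\rho=N$. Suppose that*

$$\nabla\rho/\rho\in L^{2p}_u,\qquad j/\rho\in L_u^{2p},\qquad\operatorname{curl}(j/\rho)\in L^p_u .$$

*Then $F(\rho,j)<\infty$ and $F|_X$ is subdifferentiable at $(\rho,j)$. Thus there are distributions $v,A$, whose form is bounded on $H^1$, such that $(\rho,j)$ comes from a minimizer of the energy among all states of finite kinetic energy.*

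**Proof.** Apply Proposition 1.4 to $\alpha:=j/\rho$. The function $V:=1+|\nabla\sigma|^2/\rho+|\nabla u|^2$ belongs to $L^p_u$. It is form-bounded, by the Hölder and Sobolev inequalities on unit balls. In particular $\int V\sigma^2<\infty$. So $\Phi:=\sigma u$ lies in $H^1$, has the pair $(\rho,j)$, and has the weight $V$. Hence $X_V=X$. □

In $\mathbb R^3$ one may take the scale-invariant exponents $3$, $3$ and $3/2$.

**Remark 2.4.** Corollary 2.3 is the rule (0.1) for $F|_X$ and the indicator function of $\{\mu\}$. The condition of [1] fails for this couple, even for smooth data. The cone $\mathbb R_+(\operatorname{dom}F-\mu)$ contains $Y_0$, so it is dense in the hyperplane $\{\int\rho_\nu=0\}$ of $X$. But each of its elements satisfies $\rho_\nu\ge-C\rho$ for some $C$. When $\rho$ is continuous, this excludes $\mu-P(\varphi)$ for any $\varphi\in H^1$ with $\|\varphi\|^2=N$ which is not locally bounded. So the cone is not closed.

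**Remark 2.5.** Complex conjugation shows that $F$ is even in $j$. Hence $F(\rho,0)=\min_jF(\rho,j)$ is Lieb's functional. For $j=0$ one can take $\Phi=\sigma$ and replace $\ell$ by $\nu\mapsto\ell(\rho_\nu,0)$. So every $\rho$ with $\sqrt\rho\in H^1$ and $\int\rho=N$ has a purely scalar multiplier, bounded as a form with respect to $-\Delta+1+|\nabla\sigma|^2/\sigma^2$.

We next identify the domain of $F$.

**Theorem 2.6.** *If $F(\rho,j)<\infty$, then*

$$\int|j|^2/\rho<\infty\qquad\text{and}\qquad\operatorname{curl}j\in\mathcal H^1(\mathbb R^d).\tag{2.6}$$

*Conversely, if $\log\rho$ is Lipschitzian and $\int\rho=N$, then* (2.6) *implies $F(\rho,j)<\infty$.*

**Proof.** Let $(\rho,j)=P(\Phi)$, where $\Phi$ has components $f_a+ig_a$. Then $|j|^2\le\rho|\nabla\Phi|^2$, and

$$\partial_kj_l-\partial_lj_k=2\sum_a(\partial_kf_a\,\partial_lg_a-\partial_lf_a\,\partial_kg_a).$$

By the theorem of Coifman, Lions, Meyer and Semmes [4], the term of index $a$ has $\mathcal H^1$ norm at most $C\|\nabla f_a\|_2\|\nabla g_a\|_2$. This gives (2.6).

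For the converse, let $\alpha:=j/\rho$ and let $\rho_i$ be the value of $\rho$ at the center of $B_i$. The functions $\tau_i:=\rho_i\pi_i/\rho$ are uniformly bounded and uniformly Lipschitzian, and $\rho_i\pi_i\alpha=\tau_ij$. By the Cauchy–Schwarz inequality,

$$\sum_i\|j\|_{L^2(B_i)}\le C\Big(\sum_i\rho_i\Big)^{1/2}\Big(\int|j|^2/\rho\Big)^{1/2}<\infty .$$

We claim that $\sum_i\|\operatorname{curl}(\tau_ij)\|_{\mathcal H^1}<\infty$. Put $s:=d/(d-1)\in(1,2]$, and write

$$\operatorname{curl}(\tau_ij)=\tau_i\operatorname{curl}j+\nabla\tau_i\wedge j .$$

The last terms have summable $L^s$ norms. Decompose $\operatorname{curl}j$ into $L^\infty$ atoms, and let $a$ be one of them, carried by a ball of center $c$ and radius $r$.

If $r>1$, then $\|\tau_ia\|_s\le Cr^{-d}$, and at most $Cr^d$ indices $i$ contribute. If $r\le1$, boundedly many indices contribute. In that case $\tau_ia=\tau_i(c)a+(\tau_i-\tau_i(c))a$, and the last term has $L^s$ norm at most $Cr^{1-d+d/s}=C$.

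So $\operatorname{curl}(\tau_ij)$ is the sum of an $\mathcal H^1$ function and an $L^s$ function, both supported in $3B_i$, with norms summable in $i$. The sum and the first term have integral zero, hence so does the second. The second term is therefore a multiple of an $L^s$ atom, and the claim follows.

Proposition 1.4 with $p=1$ now yields $u$ such that

$$\int\rho|\nabla u|^2\le\int|j|^2/\rho+C\sum_i\rho_i\|G_i\|_1<\infty .$$

Since $|\nabla\sigma|\le C\sigma$, we have $\sigma u\in H^1$ and $P(\sigma u)=(\rho,j)$. Lemma 1.2 concludes the proof. □

We finally show that smooth data may force singular multipliers. The assumption (2.7) below is very weak: it involves only smooth, compactly supported variations.

**Theorem 2.7.** *Let $w=0$, and let $d\ge2$, $N\ge1$, $q\ge1$ be arbitrary. There is a $C^\infty$ pair $\mu=(\rho,j)\in\operatorname{dom}F$, with $\rho>0$ and with $\nabla\log\rho$, $j/\rho$ and $\operatorname{curl}(j/\rho)$ bounded, having the following property. If real distributions $v',A'$ satisfy*

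$$F(\mu+\nu)+\langle v',\rho_\nu\rangle+2\langle A',j_\nu\rangle\ge F(\mu)\qquad\text{for all }\nu\in C_c^\infty,\tag{2.7}$$

*then $A'\notin L^2_{loc}$. Moreover, there are no constants $a<1$ and $C$ such that*

$$|\langle v',|\varphi|^2\rangle+2\langle A',j_\varphi\rangle|\le a\|\nabla\varphi\|^2+C\|\varphi\|^2\qquad\text{for all }\varphi\in C_c^\infty .\tag{2.8}$$

The construction uses two orbitals behaving like $r^{\sqrt2}(\sqrt2e^{i\theta},e^{-2i\theta})$, whose currents cancel. This map is one of the Lagrangian cones of Schoen and Wolfson [19].

**Proof.** We first work in the plane, with polar coordinates $(r,\theta)$, a radial $v$, and $A=\beta(r)e_\theta/r$. On functions $f(r)e^{im\theta}$, the operator $h$ acts as

$$h_m=-\partial_r^2-r^{-1}\partial_r+r^{-2}W_m,\qquad W_m:=m^2+2m\beta+r^2v .$$

Write $N=q(K-1)+N'$ with $1\le N'\le q$.

*Step 1: the potential near the origin.* For $\delta\in C[0,1]$ and $\lambda\in[-1,0]^K$, let $g_a$ and $g$ be the regular solutions of

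$$g_a''+\frac{g_a'}r=(1+\delta-\lambda_a)g_a,\qquad g''+\frac{g'}r=\Big(\frac2{r^2}+1+\delta\Big)g,$$

normalized by $g_a(0)=1$ and $g\sim r^{\sqrt2}$. The functions $g_a$ and $r^{-\sqrt2}g$ solve Volterra equations, and depend smoothly on $(\delta,\lambda)$ in $C^1[0,1]$.

For $c$ in the unit simplex $\Sigma$ of $\mathbb R^K$, put $R_{\delta,\varepsilon}:=\sum c_ag_a^2+\varepsilon g^2$. Then

$$\tfrac12\Delta R_{\delta,\varepsilon}=\sum_ac_a\big(g_a'^2+(1+\delta-\lambda_a)g_a^2\big)+\varepsilon\big(g'^2+(2r^{-2}+1+\delta)g^2\big).$$

Since $\sqrt2>1$, this is a smooth function of the parameters with values in $C[0,1]$. At $(\delta,\varepsilon)=(0,0)$, its derivative in $\delta$ is multiplication by $R_{0,0}\ge1$ plus an operator $T$ satisfying $|T\delta(r)|\le C\int_0^r|\delta|$. This derivative is invertible.

By the implicit function theorem and compactness, for all small $\varepsilon>0$ there is $\delta=\delta(\varepsilon,c,\lambda)$, continuous in $(c,\lambda)$, with $|\delta|\le1$ and $\Delta R_{\delta,\varepsilon}=\Delta R_{0,0}$. Both functions are radial and equal to $1$ at the origin, so

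$$R_{\delta,\varepsilon}=R_{0,0}.\tag{2.9}$$

The right side is smooth on the disc. Solving the formula for $\frac12\Delta R_{\delta,\varepsilon}$ for $\delta$ and iterating shows that $\delta$ is smooth on $(0,1]$.

*Step 2: three wells.* For $m\in\{0,1,-2\}$ choose disjoint compact intervals $I_m\subset(3,r_1)$, with $r_1$ large. Choose smooth $\omega_m$ with $0\le\omega_m\le1$, supported in $I_m$ and equal to $1$ on an interval whose length in the variable $\log r$ exceeds $K\pi$.

Take a smooth $\beta$ equal to $\frac12$ on $(0,2]$, to $-m$ on $I_m$, and to $0$ beyond $r_1$. Take a smooth $v_0\ge0$ such that

- $v_0=1$ on $[0,1]$;
- $v_0\ge\beta^2/r^2$ on $[2,\infty)$, with equality on each $I_m$;
- $v_0$ equals a constant $v_\infty$ beyond $r_1+1$.

Let $\chi$ be a cutoff equal to $1$ on $[0,\frac12]$ and supported in $[0,1)$. For $|\delta|\le1$ and $\kappa\in[0,1]^3$, set

$$v:=v_0+\chi\delta-r^{-2}\sum_m\kappa_m\omega_m .$$

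For every integer $m$ we have $W_m\ge m^2+m\ge0$ on $(0,2]$. On $I_{m'}$ we have $W_m=(m-m')^2-\kappa_{m'}\omega_{m'}$. Elsewhere $W_m\ge(m+\beta)^2$. In the variable $t=\log r$, the form of $h_m$ is $\int(|\partial_tf|^2+W_m|f|^2)\,dt$. Consequently:

- $h_m\ge-1$ for all $m$, and $h_m\ge0$ for $m\notin\{0,1,-2\}$;
- for $m\in\{0,1,-2\}$, we have $h_m\ge0$ if $\kappa_m=0$, and $h_m$ has at least $K$ negative eigenvalues if $\kappa_m=1$.

Let $E_1<\dots<E_K$ be the lowest eigenvalues of $h_0$, and let $E_+$ and $E_-$ be the lowest eigenvalues of $h_1$ and $h_{-2}$. Using trial functions supported in the unit disc, we fix $v_\infty$ so large that they all exist and are at most $v_\infty-1$, for all $\delta$ and $\kappa$.

Let $\varphi_a=f_a$, $\varphi_+=f_+e^{i\theta}$ and $\varphi_-=f_-e^{-2i\theta}$ be the normalized eigenfunctions. We choose the signs so that $b_a:=f_a(0)>0$ and $f_\pm\sim b_\pm r^{\sqrt2}$ with $b_\pm>0$. The functions $f_1,f_+,f_-$ are positive for $r>0$.

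The eigenvalues are simple, so they and the numbers $b$ depend continuously on $(\delta,\kappa)$. The numbers $b$ are also bounded above and away from zero, uniformly. Indeed, $f/b$ is controlled up to $r_1+1$ by its initial value problem. Beyond that point it is a multiple of a Bessel function whose decay rate lies in $[1,\sqrt{v_\infty+1}]$.

*Step 3: a fixed point.* Put $n_a:=q$ for $a<K$. Determine $n_K,n_+,n_-$ and $S$ by the linear equations

$$S=\sum_{a\le K}n_ab_a^2,\qquad n_+b_+^2=\tfrac23\varepsilon S,\qquad n_-b_-^2=\tfrac13\varepsilon S,\qquad n_K+n_++n_-=N'.$$

Fix $\varepsilon>0$ so small that Step 1 applies and that these numbers are positive for all $\delta$ and $\kappa$.

Given $(c,\lambda,\kappa)\in\Sigma\times[-1,0]^K\times[0,1]^3$, take $\delta=\delta(\varepsilon,c,\lambda)$ and define

$$c_a':=n_ab_a^2/S,\qquad\lambda_a':=\min(E_a,0),\qquad\kappa':=\operatorname{proj}_{[0,1]^3}\big(\kappa+(E_K,E_+,E_-)\big).$$

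Brouwer's theorem gives a fixed point of this map. By the signs found in Step 2, it satisfies $E_K=E_+=E_-=0$. Hence $\lambda_a=E_a$ for all $a$.

From now on $a$ runs over $1,\dots,K,+,-$. Let

$$\mu:=\sum_an_aP(\varphi_a),\qquad\gamma:=\sum_a\frac{n_a}q\,|\varphi_a\rangle\langle\varphi_a|\otimes1_{\mathbb C^q}.$$

Then $0\le\gamma\le1$ and $\operatorname{tr}\gamma=N$. For $r\le\frac12$, relation (2.9) gives

$$\rho=SR_{0,0},\qquad j=(n_+b_+^2-2n_-b_-^2)\,g^2e_\theta/r=0 .$$

So $\mu$ is smooth everywhere, and $\rho\ge n_1f_1^2>0$. The required bounds hold at infinity because the Bessel functions involved have bounded logarithmic derivatives there.

If $d>2$, we multiply each orbital by the normalized function proportional to $\prod_{l\ge3}\operatorname{sech}^2x^l$, and add $\sum_{l\ge3}(4-6\operatorname{sech}^2x^l)$ to $v$. The transverse operator has this function as its ground state, with energy $0$ and spectral gap $3$.

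In all cases we define the magnetic term of $h$ on $H^1$ as $\lim_{t\to0}2\int_{r>t}A\cdot j_\varphi$. The Fourier expansion in $\theta$ shows that the limit exists. It depends only on $j_\varphi$. By construction,

$$h\ge\sum_{1\le a<K}E_a|\varphi_a\rangle\langle\varphi_a|$$

as forms. Hence $\gamma$ minimizes $\operatorname{tr}(h\gamma')$ among the operators $0\le\gamma'\le1$ of finite kinetic energy. Restricting to those with pair $\mu$, we find $F(\mu)=\operatorname{tr}(-\Delta\gamma)$.

*Step 4: every multiplier is singular.* Let $(v',A')$ satisfy (2.7). Averaging over the rotations in $\theta$ preserves (2.7), (2.8) and local square integrability. So we may suppose that the corresponding operator $h'$ commutes with these rotations.

Let $O:=\{r>0\}$. For $\xi,\eta\in C_c^\infty(O)$ put $L:=|\xi\rangle\langle\eta|-|\eta\rangle\langle\xi|$. The operator $e^{tL}\gamma e^{-tL}$ is admissible in Coleman's theorem, and its pair differs from $\mu$ by a test pair. Insert it in (2.7) and differentiate at $t=0$. This gives $\operatorname{Re}\sum n_a\langle L\varphi_a,h'\varphi_a\rangle=0$. Since $\xi$ is an arbitrary complex test function,

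$$\sum_an_a\langle\varphi_a,\eta\rangle\,h'\varphi_a=\sum_an_a\overline{\langle\eta,h'\varphi_a\rangle}\,\varphi_a\qquad\text{in }\mathcal D'(O).$$

Choose $\eta$ with the angular momentum of $\varphi_\pm$ and not orthogonal to it. Only one term survives on each side, so $h'\varphi_\pm$ is a constant multiple of $\varphi_\pm$ in $O$.

On the other hand $h\varphi_\pm=0$, and $\varphi_\pm$ is smooth and has no zero in $O$. Taking the real part of $(h'-h)\varphi_\pm/\varphi_\pm$, we see that

$$2m(A'_\theta-A_\theta)/r+v'-v$$

is constant in $O$, both for $m=1$ and for $m=-2$. Hence, for some constants $C_1$ and $C_2$,

$$A'_\theta=\frac1{2r}+C_1r,\qquad v'=v+C_2\qquad\text{on }\{0<r<2\}.$$

In particular $A'\notin L^2_{loc}$.

Finally, let $0\ne f\in C_c^\infty(-2,-1)$ be real and let $\varphi:=f(n^{-1}\log r)e^{-i\theta}$. If $d>2$, multiply $\varphi$ by a fixed real test function of the other variables. As $n\to\infty$ we have $\|\varphi\|\to0$ and $I_n:=\int|\varphi|^2/r^2\to\infty$. Moreover

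$$\|\nabla\varphi\|^2=I_n+o(1),\qquad\langle v',|\varphi|^2\rangle+2\langle A',j_\varphi\rangle=-I_n+o(1).$$

So (2.8) fails for every $a<1$. □
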